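# Estimation of a Density or Hazard Under Random Censoring and a Higher Order Shape Constraint

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A log-concave density, a $k$-monotone density, or a hazard rate whose $k$th derivative has a known sign ($k\geq2$) is to be estimated from right censored data. One can maximize the censored likelihood under the constraint, or project the Kaplan–Meier or Nelson–Aalen estimator onto the constrained class over a fixed interval. We prove that the two estimators are asymptotically equivalent at a point and find their common limit law. The rate is $n^{k/(2k+1)}$, with $k=2$ in the log-concave case. We assume that the censoring distribution is continuous, that the point lies inside the range of the data, and that near it the function is positive, is $k$ times continuously differentiable and satisfies the constraint strictly. The censored $k$-monotone maximum likelihood estimator also needs a weak moment condition. Without censoring, the result gives the limit law of that estimator for every $k\geq2$, with no appeal to the spline conjecture on which the earlier theory rested. The main tool is a local energy inequality for the Lagrange multiplier of the constraint.

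*Key words:* asymptotic equivalence, convex hazard, energy inequality, $k$-monotone density, Kaplan–Meier estimator, log-concave density, Nelson–Aalen estimator, non-parametric maximum likelihood

## 1. Introduction

Let $X>0$ be a failure time with distribution function $F$, density $f$ and hazard rate $\lambda$. Let $Y>0$ be an independent censoring time with a continuous distribution function $G$. We allow $G$ to be defective, so that complete data are included. We observe $n$ independent copies of $(T,\delta)=(X\wedge Y,1\{X\leq Y\})$. Let $H$ be the distribution function of $T$, put $\tau_H=\sup\{t:H(t)<1\}$, and write $D^k$ for the $k$th derivative in the sense of distributions. For $k\geq2$ we consider three models:

- (I) $f$ is log-concave (here $k=2$);
- (II) $f$ is $k$-monotone, that is, $f$ is continuous and $(-1)^jD^jf\geq0$ on $(0,\infty)$ for $0\leq j\leq k$;
- (III) $\lambda$ is continuous and $D^k\lambda$ has a known sign on $(0,\tau_H)$.

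The case $k=1$ is monotonicity. There Huang & Zhang (1994) found the limit law of the non-parametric maximum likelihood estimator (NPMLE) of the density. Huang & Wellner (1995) proved, for densities and for hazards, that the NPMLE is asymptotically equivalent to the estimator obtained by first correcting for censoring and then imposing the constraint. Later work, such as Lopuhaä & Nane (2013) and Westling & Carone (2020), enlarges the sampling model and keeps the monotone constraint.

For $k=2$ and complete data, pointwise limit laws are due to Groeneboom *et al.* (2001a, b) for a convex density, Balabdaoui *et al.* (2009) for a log-concave density, and Jankowski & Wellner (2009) for a convex hazard. The longer report of Jankowski & Wellner (2007) also considers least squares and right censoring, so the convex case of (III) is close to their work. Dümbgen *et al.* (2014) studied the log-concave NPMLE for censored data. They proved existence, gave an algorithm, and proved consistency under interval censoring. We know of no pointwise limit law for it under right censoring.

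For general $k$ there is a difficulty even with complete data. Balabdaoui & Wellner (2007) reduced the limit theory to the "gap problem" of showing that neighbouring knots of the estimator are $O_p(n^{-1/(2k+1)})$ apart. They solved it conditionally on a conjecture about Hermite spline interpolation. Balabdaoui *et al.* (2013) showed that the conjecture fails as stated and suggested a way around it.

We prove that the Huang–Wellner equivalence holds in (I)–(III) for every $k\geq2$, and we identify the limit. Two obstacles arise.

First, the inverse processes used for $k=1$ have no counterpart at higher orders. We use instead an energy inequality for the Lagrange multiplier, which turns local consistency into the exact local rate without locating any knots. This type of argument comes from elliptic regularity theory; see Giaquinta (1983) and, for higher order problems with absorption, Bernis (1984).

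Second, the likelihood equations for a censored density contain a weight that depends on the estimator at all earlier times, where nothing is assumed beyond the shape. We show by a weak compactness argument that the error in this weight is negligible.

The results are stated in section 2. Section 3 derives the optimality conditions, and section 4 treats consistency and the weight. The limit theorems are proved in section 5, using the energy inequality of section 6. Section 7 gives two examples.

## 2. Main results

Write $\bar F=1-F$, and similarly for other distribution functions. Let $\mathbb H_n=\mathbb H_n^{uc}+\mathbb H_n^c$ be the empirical distribution function of the $T_i$, split into uncensored and censored parts with expectations $H^{uc}$ and $H^c$. Let $\mathbb F_n$ and $\mathbb G_n$ be the Kaplan–Meier estimators of $F$ and $G$, and let $\Lambda_n$ be the Nelson–Aalen estimator. We treat the models together by means of the following notation.

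| Model | $\theta$ | $w$ | $\psi(x)$ |
|---|---|---|---|
| (I) | $f$ | $\bar G$ | $-\log x$ |
| (II) | $f$ | $\bar G$ | $(-1)^kx$ |
| (III) | $\lambda$ | $\bar H$ | $\pm x$, with the sign of $D^k\lambda$ |

Thus $dH^{uc}=\theta w\,dt$, and $\phi=\psi(\theta)$ satisfies $D^k\phi\geq0$. Let $\mathcal K$ be the class of non-negative functions with the shape in question.

In (I) and (II), the NPMLE $\hat\theta_n=\hat f_n$ maximizes
$$\int\log g\,d\mathbb H_n^{uc}+\int\log S_g\,d\mathbb H_n^c,\qquad S_g(t)=1-\int_0^tg,\tag{1}$$
over $g\in\mathcal K$ with $\int g\leq1$. In (I) one may require $\int g=1$ instead. In (III), the NPMLE $\hat\theta_n=\hat\lambda_n$ maximizes
$$\int_{(0,T_{(n)})}\log g\,d\mathbb H_n^{uc}-\int_0^{T_{(n)}}g\,\bar{\mathbb H}_n\,dt\tag{2}$$
over functions of the given shape on $(0,T_{(n)})$. The largest observation $T_{(n)}$ is left out of the first term, as is customary, to keep the likelihood bounded.

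For the second estimator, fix $\tau<\tau_H$ and let $\Theta_n$ be $\mathbb F_n$ in (I) and (II), and $\Lambda_n$ in (III). The *projection* $\tilde\theta_n$ maximizes
$$\int_0^\tau\log g\,d\Theta_n-\int_0^\tau g\,dt\tag{3}$$
over $\mathcal K$; in (III) the functions are taken on $(0,\tau)$. For $k=1$ this definition would give the slope of the least concave majorant, or greatest convex minorant, of $\Theta_n$ on $[0,\tau]$.

We write $\theta_n$ for either estimator, with any measurable choice of maximizer. Put $\phi_n=\psi(\theta_n)$ and $m_n=D^k\phi_n$. The *knots* are the points in the support of the measure $m_n$.

The limit is described by a complementarity problem. Given functions $\beta,c,N$ on an open interval, a pair of continuous functions $(u,z)$ *solves* $P(\beta,c,N)$ if
$$\mu\equiv D^ku+\beta\geq0,\qquad z\geq0,\qquad\int z\,d\mu=0,\qquad(-1)^kD^kz=cu-DN.\tag{4}$$
Its *energy* is $\mathcal E(R)=\int_{-R}^R(u^2+z)\,ds$.

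**Theorem 2.1**

*Let $k\geq2$ and let $\mathbf W$ be standard two-sided Brownian motion. Almost surely, $P(1,1,\mathbf W)$ has exactly one solution $(\mathbf U_k,\mathbf Z_k)$ on $\mathbb R$ with $\mathcal E(R)=O(R^{3/2})$ as $R\to\infty$. This solution is a stationary process.*

**Theorem 2.2**

*Suppose that one of* (I)–(III) *holds, $G$ is continuous and $0<t_0<\tau<\tau_H$. Suppose that $\theta$ is positive and $k$ times continuously differentiable near $t_0$, and that $b\equiv\phi^{(k)}(t_0)>0$. In model* (II), *assume also that $E(T^\alpha+T^{-\alpha})<\infty$ for some $\alpha>0$, or that $G(t)=0$ for some $t>t_0$. Put*
$$\sigma^2=\frac{\psi'(\theta(t_0))^2\theta(t_0)}{w(t_0)},\qquad h_n=\Big(\frac{\sigma^2}{nb^2}\Big)^{1/(2k+1)},\qquad u_n(s)=\frac{(\phi_n-\phi)(t_0+h_ns)}{bh_n^k},$$
*and let $\hat u_n,\tilde u_n$ be the versions of $u_n$ for the two estimators. Then*
$$(\hat u_n,\tilde u_n)\Rightarrow(\mathbf U_k,\mathbf U_k)$$
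*for uniform convergence on compact sets, jointly with the right derivatives at zero of orders $1,\dots,k-1$. In particular,*
$$n^{k/(2k+1)}\{\hat\theta_n(t_0)-\tilde\theta_n(t_0)\}\xrightarrow{p}0,$$
*and for both estimators*
$$n^{k/(2k+1)}\{\theta_n(t_0)-\theta(t_0)\}\xrightarrow{d}\frac{(\sigma^{2k}b)^{1/(2k+1)}}{\psi'(\theta(t_0))}\,\mathbf U_k(0).\tag{5}$$

For the log-concave NPMLE, (5) reads
$$n^{2/5}\{\hat f_n(t_0)-f(t_0)\}\xrightarrow{d}-\left\{\frac{f(t_0)^3\,|(\log f)''(t_0)|}{\bar G(t_0)^2}\right\}^{1/5}\mathbf U_2(0).$$

The first part of the next result solves the gap problem for these estimators. The second gives confidence intervals that require no estimate of $b$.

**Corollary 2.1**

*Assume the hypotheses of theorem 2.2.*

(a) *For every $j$ there are, with probability tending to one, at least $j$ knots on each side of $t_0$ within a distance that is $O_p(n^{-1/(2k+1)})$.*

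(b) *Let $\sigma_n\xrightarrow{p}\sigma$ and $\boldsymbol\mu=D^k\mathbf U_k+1$, and define*
$$\ell_n=\sup\{x:x^{k-1/2}m_n[t_0-x,t_0+x]\leq\sigma_nn^{-1/2}\},\qquad L=\sup\{x:x^{k-1/2}\boldsymbol\mu[-x,x]\leq1\}.$$
*Then $(n\ell_n)^{1/2}(\phi_n-\phi)(t_0)/\sigma_n\xrightarrow{d}L^{1/2}\mathbf U_k(0)$, and this law depends only on $k$.*

*Remark 2.1.* One may think of $\mathbf U_k(s)+s^k/k!$ as the constrained least squares fit to $s^k/k!$ observed in white noise. For $k=2$, (4) is a rescaling of the conditions defining the invelope of Groeneboom *et al.* (2001a), whose second derivative at zero therefore has the law of $24^{1/5}\mathbf U_2(0)$. With $G\equiv0$ and $k=2$, (5) agrees with the known limits. □

*Remark 2.2.* Away from $t_0$ the constraint need not be strict, and $\theta$ may have kinks or polynomial pieces. The moment condition in (II) is used only for the NPMLE. We prove nothing about boundary points or points with $b=0$. □

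*Remark 2.3.* A suitable $\sigma_n$ is obtained by substituting $\theta_n$ for $\theta$, and $\bar{\mathbb G}_n$ or $\bar{\mathbb H}_n$ for $w$. The idea of normalizing by a length read off from the estimator is taken from Deng *et al.* (2023), who use the distance between knots for $k=2$ and complete data. □

## 3. Characterization of the estimators

The letter $C$ denotes constants that may change from line to line, and $r_n=n^{-k/(2k+1)}$. We use two forms of integration by parts. If $u,v$ are continuous, $D^ku,D^kv$ are measures and $v$ has compact support, mollification gives $\int v\,D^ku=(-1)^k\int u\,D^kv$. Also, on any interval,
$$\operatorname{osc}\int^{\,\cdot}a\,dM\leq\{\sup|a|+\operatorname{TV}(a)\}\operatorname{osc}M,\tag{6}$$
where osc is oscillation and TV is total variation.

**Lemma 3.1**

*Let $J$ be a compact interval inside a bounded open interval $J'$. If $u$ is continuous and $D^ku\geq-\beta_0$ on $J'$ for a constant $\beta_0\geq0$, then*
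$$\sup_J|u^{(j)}|\leq C\Big(\beta_0+\int_{J'}|u|\Big),\qquad0\leq j\leq k-1.$$

*Proof.* After adding a polynomial of degree $k$ we may take $\beta_0=0$. Let $\chi\geq1_J$ be smooth with compact support in $J'$. Then
$$(D^ku)(J)\leq(-1)^k\int u\chi^{(k)}\leq C\int_{J'}|u|.$$
So on $J$ the function $u$ is the sum of a function obeying the stated bounds and a polynomial of degree less than $k$. The polynomial obeys them too, since all norms on a finite-dimensional space are equivalent. □

This gives existence in (II) and (III). Rescaling $g$ shows that in (2) and (3) we may take the second integral equal to the total mass of the measure in the first. In each problem a maximizing sequence then has a locally uniformly convergent subsequence, and the criterion is upper semicontinuous by Fatou's lemma. In (I), the estimators exist once two uncensored observations fall before $\tau$; see Dümbgen *et al.* (2014, th. 2.1) and Dümbgen *et al.* (2011, th. 2.2).

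### 3.1. A common variational inequality

Put $\hat S_n=S_{\hat f_n}$ and define the signed measure
$$\rho_n(dt)=a_n(t)\{w_n(t)\theta_n(t)\,dt-\mathbb H_n^{uc}(dt)\},\tag{7}$$
with the following weights.

| Estimator | $w_n(t)$ | $1/a_n$ |
|---|---|---|
| $\hat f_n$ | $1-\int_0^td\mathbb H_n^c/\hat S_n$ | $\theta_n\psi'(\theta_n)$ |
| $\hat\lambda_n$ | $\bar{\mathbb H}_n(t-)$ | $\theta_n\psi'(\theta_n)$ |
| $\tilde f_n$ | $\bar{\mathbb G}_n(t-)$ | $w_n\theta_n\psi'(\theta_n)$ |
| $\tilde\lambda_n$ | $\bar{\mathbb H}_n(t-)$ | $w_n\theta_n\psi'(\theta_n)$ |

In (I), $x\psi'(x)$ is read as $-1$ also at $x=0$.

Let $I$ be an open interval whose closure lies in $(0,\tau\wedge T_{(n)})$ and in the interior of $\{\theta_n>0\}$. Call a continuous function $v$ *admissible* if it has compact support in $I$ and $m_n+\varepsilon D^kv\geq0$ for some $\varepsilon>0$. Then
$$\int v\,d\rho_n\geq0\qquad\text{for every admissible }v.\tag{8}$$

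To see this, note that $\psi^{-1}(\phi_n+\varepsilon v)\in\mathcal K$ for small $\varepsilon$. In (II) the signs of the lower derivatives follow by integrating from the right. For (2) and (3), we obtain (8) by differentiating at $\varepsilon=0$ and using $d\Theta_n=d\mathbb H_n^{uc}/w_n$. For (1) we first remove the normalization, as in Silverman (1982). Since $\mathcal K$ is closed under scaling, $\hat f_n$ maximizes
$$\int\log g\,d\mathbb H_n^{uc}+\int\log\Big(q+\int_t^\infty g\Big)d\mathbb H_n^c(t)-\int g,\qquad q=1-\int\hat f_n,$$
over all integrable $g\in\mathcal K$. Differentiation again gives (8).

### 3.2. The multiplier

**Lemma 3.2**

*Suppose that* (8) *holds and $I$ contains at least $k$ knots. Then there is a continuous $\Gamma_n\geq0$ on $I$ that vanishes at the knots and satisfies $(-1)^kD^k\Gamma_n=\rho_n$. Moreover,*
$$\sup_I\Gamma_n\leq|I|^{k-1}\sup\{|\rho_n(J)|:J\subset I\text{ an interval}\}.\tag{9}$$

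*Proof.* Let $\nu_1,\dots,\nu_k$ be non-zero restrictions of $m_n$ to disjoint compact subintervals of $I$. A polynomial of degree less than $k$ that is annihilated by every $\nu_i$ has $k$ zeros, so it vanishes. Hence there is a polynomial $Q$ of degree less than $k$ such that
$$\Gamma_n(x)=\int_I\frac{(t-x)_+^{k-1}}{(k-1)!}\,\rho_n(dt)-Q(x)$$
is annihilated by every $\nu_i$.

Let $\nu$ be a unit point mass in $I$, or minus the restriction of $m_n$ to a compact subinterval. Choose coefficients such that $\nu'=\nu-\sum\alpha_i\nu_i$ annihilates polynomials of degree less than $k$. Then $v(t)=\int(t-x)_+^{k-1}\nu'(dx)/(k-1)!$ is admissible, and
$$\int\Gamma_n\,d\nu=\int\Gamma_n\,d\nu'=\int v\,d\rho_n\geq0.$$
The two choices of $\nu$ show that $\Gamma_n\geq0$ and that $\Gamma_n$ vanishes at the knots.

By Rolle's theorem, each of $\Gamma_n,\dots,\Gamma_n^{(k-2)}$ has a zero, and $\Gamma_n^{(k-1)}$ integrates to zero over some subinterval. Thus $|\Gamma_n^{(k-1)}|$ is bounded by its oscillation, and repeated integration gives (9). □

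For $\hat f_n$ we also need a multiplier defined up to the origin. Put
$$v_x(t)=\frac{(-1)^k(x-t)_+^{k-1}}{(k-1)!},\qquad\Gamma_n^*(x)=\int v_x\,d\rho_n.\tag{10}$$
Here $D^kv_x$ is the unit mass at $x$. In (I) and (II), the derivation of (8) applies also to $v=v_x$, and to $v=-\int_Jv_x\,m_n(dx)$ for compact $J$ in the interior of $\{\hat f_n>0\}$. Therefore $\Gamma_n^*\geq0$, and $\Gamma_n^*$ vanishes at the knots.

## 4. Consistency

We use the standard facts that $\mathbb F_n$, $\mathbb G_n$ and $\Lambda_n$ are uniformly strongly consistent on $[0,\tau]$, with errors $O_p(n^{-1/2})$ (Shorack & Wellner, 1986, ch. 7). The first proof follows the pattern of Groeneboom *et al.* (2001b) and Dümbgen *et al.* (2011).

In (I) and (II), write $p_g(t,1)=g(t)\bar G(t)$ and $p_g(t,0)=S_g(t)$. This is the density of $(T,\delta)$ under $g$, relative to $dt$ for $\delta=1$ and $dG$ for $\delta=0$. Any missing mass is placed on an extra outcome that is never observed.

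**Lemma 4.1**

*Under the hypotheses of theorem 2.2, almost surely $\theta_n\to\theta$ uniformly on compact subsets of the interior of $\{0<t<\tau_H:\theta(t)>0\}$. For the projection, $\tau_H$ is replaced by $\tau$.*

*Proof.* Fix an outcome for which the strong laws used below hold.

In (II) and (III), the criteria (2) and (3) have the form $\int\log g\,dV_n-\int ge_n$. Here $e_n$ tends to $e=\bar H$ or $e=1_{(0,\tau)}$, and $dV_n$ tends weakly to $\theta e\,dt$. Rescaling $\theta_n$, and adding a small multiple of $\theta$ to it, give
$$\int\theta_ne_n=\int dV_n,\qquad\int\frac\theta{\theta_n}\,dV_n\leq\int\theta e_n.$$
Both right sides tend to $\int\theta e<\infty$. By lemma 3.1, every subsequence has a further subsequence with a locally uniform limit $g$. Fatou's lemma yields $\int(g+\theta^2/g)e\leq2\int\theta e$, so $g=\theta$.

For $\hat f_n$ in (II), moving towards $f$ gives $n^{-1}\sum_i(p_f/p_{\hat f_n})(T_i,\delta_i)\leq1$. A subsequential limit $p$ of $p_{\hat f_n}$ therefore satisfies $\int(p+p_f^2/p)\leq2$. Hence $p=p_f$.

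In (I), we may take $\tilde f_n=0$ beyond $\tau$, and then $\int\theta_n\leq1$ for both estimators. The maximum of the criterion is at least its value at $f$, which has a finite limit. It is at most $\int\log\theta_n\,dV_n$, where $V_n$ is $\mathbb H_n^{uc}$ or the restriction of $\mathbb F_n$ to $(0,\tau)$.

Suppose $M_n=\log\sup\theta_n\to\infty$ along a subsequence. By log-concavity, $\{\theta_n\geq e^{-M_n}\}$ is an interval of length at most $5M_ne^{-M_n}$. Its $V_n$-mass tends to zero, so $\int\log\theta_n\,dV_n\to-\infty$, a contradiction. Thus the $\theta_n$ are uniformly bounded.

Since they are also unimodal, every subsequence has a further subsequence converging to a log-concave $g$, locally uniformly off a finite set. All logarithms in the criterion are bounded above. By Fatou's lemma, the population criterion at $g$ is therefore at least its value at $f$. The information inequality gives $g=f$ almost everywhere on the stated range, which completes the proof. □

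Let $d_H$ be the $L_2$ distance between square roots. We need three published results; "entropy" means the logarithm of the bracketing number for $d_H$.

- **(E1)** The log-concave densities that are bounded by $M$, and are at least $1/M$ on a given interval, have entropy $O(\varepsilon^{-1/2})$ (Doss & Wellner, 2016, th. 3.1).
- **(E2)** The $k$-monotone functions on $[0,1]$ bounded by one have entropy $O(\varepsilon^{-1/k})$ (Gao & Wellner, 2009).
- **(E3)** Let $\mathcal H(\varepsilon,r)$ be the entropy of the part of a model within distance $r$ of the true density. Suppose that $r+\int_0^r\mathcal H^{1/2}(\varepsilon,r)\,d\varepsilon\leq\Psi_n(r)$ for $r\geq r_n$, that $\Psi_n(r)/r$ is non-increasing, and that $\Psi_n(r_n)=O(n^{1/2}r_n^2)$. Then the maximum likelihood estimator has $d_H$-error $O_p(r_n)$. The model may depend on $n$ (van de Geer, 2000, th. 7.4).

**Lemma 4.2**

*Assume the hypotheses of theorem 2.2 in model* (I), *or in model* (II) *with the moment condition. For every $t_1<\tau_H$,*
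$$\int_0^{t_1}(\hat f_n^{1/2}-f^{1/2})^2\,dt=O_p(r_n^2).$$

*Proof.* Brackets for densities give brackets for survival functions, by Minkowski's inequality:
$$\Big\{\Big(q+\int_Jg\Big)^{1/2}-\Big(q'+\int_Jg'\Big)^{1/2}\Big\}^2\leq(q^{1/2}-q'^{1/2})^2+\int_J(g^{1/2}-g'^{1/2})^2.\tag{11}$$
In (I), lemma 4.1 and its proof show that, with probability arbitrarily close to one, $\hat f_n$ is a multiple of a density in a fixed class of type (E1). Bracketing the multiple adds $O(\log(1/\varepsilon))$ to the entropy. The claim follows from (11) and (E3).

In (II), choose an integer $j_n=O(\log n)$ with $P\{T\notin(2^{-j_n},2^{j_n}]\}\leq n^{-2}$. Merge all outcomes outside this range into one. With probability tending to one the merged outcome does not occur, and then $\hat f_n$ is also a maximum likelihood estimator in the merged model.

Consider the $g$ within distance $r\geq1/n$ of the truth in that model. For $-j_n\leq j<j_n$, put $J_j=(2^j,2^{j+1}]$ and $q_j=2^{-\alpha|j|}+r^2$. Monotonicity and the moment condition give
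$$2^{j-1}g(2^j)\bar G(2^j)\leq\int_{J_{j-1}}g\bar G\leq Cq_j.$$
By (E2) and scaling, the functions $\bar G(2^j)g$ on $J_j$ have entropy at most $C(q_j^{1/2}/\varepsilon_j)^{1/k}$ at size $\varepsilon_j$. Take
$$\varepsilon_j^2=\varepsilon^2q_j^{1/(2k+1)}/Q,\qquad Q=\sum_jq_j^{1/(2k+1)}\leq C(1+r^{2/(2k+1)}\log n).$$
Bracket also, to within $\varepsilon$, the square roots of the numbers $S_g(2^{j+1})$ and of the probability of the merged outcome. By (11) this gives brackets of size $C\varepsilon$ for the model. Their entropy is at most
$$CQ^{1+1/(2k)}\varepsilon^{-1/k}+C\log n\log(C/\varepsilon).$$
Since $Q^{1+1/(2k)}\leq C(1+r^{1/k}\log^2n)$, (E3) applies with $\Psi_n(r)=C(r^{1-1/(2k)}+r\log n)$. The merged outcome then has probability $O_p(r_n^2)$ under $\hat f_n$, and the claim follows because $\bar G(t_1)>0$. □

Lemma 4.2 bounds the error in the weight of $\hat f_n$ by $O_p(r_n)$. An error of that exact order would change the limit law, so more is needed.

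**Theorem 4.1**

*Under the hypotheses of theorem 2.2, let $w_n$ be the weight of $\hat f_n$ in model* (I) *or* (II). *Then, for some $t_1>t_0$,*
$$\sup_{[0,t_1]}|w_n-\bar G|=o_p(r_n).$$

*Proof.* If $G(t_1)=0$ for some $t_1>t_0$, then $w_n=\bar G=1$ on $[0,t_1]$. Otherwise choose $t_1\in(t_0,\tau_H)$ with $\phi^{(k)}$ continuous and positive near $[t_0,t_1]$. Put $t_*=\inf\{t:f(t)>0\}$ and
$$\zeta_n=\frac{2(\hat f_n^{1/2}-f^{1/2})}{r_n},\quad A_n=\frac{\hat S_n-\bar F}{r_n},\quad B_n=\frac{w_n-\bar G}{r_n},\quad\Delta_n(t)=\frac{\int_0^tw_n\hat f_n-\mathbb H_n^{uc}(t)}{r_n}.$$
Suppose the assertion fails. By lemmas 4.1 and 4.2, we can select one sample for each $n$ in a subsequence so that:

- $\sup_{[0,t_1]}|B_n|$ stays away from zero;
- $\zeta_n$ converges weakly in $L_2[0,t_1]$ to some $\zeta$;
- $\hat f_n\to f$ uniformly on compact subsets of $(t_*,t_1]$;
- $\mathbb H_n^{uc}-H^{uc}$ and $\mathbb H_n^c-H^c$ are uniformly $o(r_n)$.

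The rest of the argument is deterministic.

*Step 1: the limiting equations.* We have $\hat f_n-f=r_n\zeta_nf^{1/2}+r_n^2\zeta_n^2/4$ and
$$B_n(t)=\int_0^t\frac{A_n}{\hat S_n}\,dG-\frac1{r_n}\int_0^t\frac{d(\mathbb H_n^c-H^c)}{\hat S_n}.$$
Using (6), we find that $A_n,B_n,\Delta_n$ converge uniformly on $[0,t_1]$ to
$$A(t)=-\int_0^t\zeta f^{1/2},\qquad B(t)=\int_0^t\frac A{\bar F}\,dG,\qquad\Delta(t)=\int_0^t(\bar G\zeta f^{1/2}+Bf).$$
Differentiation shows that $\Delta=-\bar GA-\bar FB$.

The function $a_n$ is constant in (I), and monotone and uniformly bounded on $(0,t_1]$ in (II). Integration by parts in (10) thus shows that $\Gamma_n^*/r_n$ converges uniformly, together with its first $k-1$ derivatives, to a function $\Gamma\geq0$. On $[0,t_*]$, $\Gamma$ and these derivatives vanish. On $(t_*,t_1)$, with $\omega=\psi'(f)f^{1/2}$,
$$(-1)^k\Gamma^{(k)}=(\bar G\zeta+Bf^{1/2})/\omega,\qquad(\hat\phi_n-\phi)/r_n\to\omega\zeta,\tag{12}$$
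the convergence being weak in $L_2$ on compact subintervals.

Every limit point of knots in $(t_*,t_1)$ is a zero of $\Gamma$. Since $m_n$ tends vaguely to $m=D^k\phi$ there, $\Gamma$ vanishes on the support of $m$. In particular it vanishes on $[t_0,t_1]$.

We shall prove that
$$\int_{t_*}^{t_1}y\,(\bar G\zeta+Bf^{1/2})\,dt=0\qquad\text{for }y=f^{1/2}\text{ and for }y=\zeta.\tag{13}$$
Let $Z$ be the closed set on which $\Gamma,\dots,\Gamma^{(k-1)}$ all vanish. Then $\Gamma^{(k)}=0$ almost everywhere on $Z$. By (12), it suffices to show that $\int_{x_1}^{x_2}\omega y\Gamma^{(k)}=0$ for each component $(x_1,x_2)$ of $[0,t_1]\setminus Z$.

*Step 2: orthogonality inside a component.* For smooth $\chi$ with compact support in $(x_1,x_2)$, we claim that
$$\int\omega y\,(\chi\Gamma)^{(k)}=0.\tag{14}$$
If $y=f^{1/2}$, then $\omega y$ equals $-1$ in (I) and $\phi$ in (II), and (14) holds because $\int\chi\Gamma\,dm=0$. If $y=\zeta$, the left side equals $(-1)^k\lim r_n^{-1}\int\chi\Gamma\,dm_n$.

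Zeros of $\Gamma$ outside $Z$ are isolated, so only finitely many lie in the support of $\chi$, and the knots in that support approach them. For $k=2$ there are no such zeros, since $\Gamma\geq0$. For $k\geq3$, let $x_0$ be one of them. Let $\chi_0\geq0$ be smooth, equal to one near $x_0$, with support in $(x_1,x_2)$ containing no other zero. By (12), for $j=1,2$,
$$\int(x-x_0)^j\chi_0\,dm_n=\int(x-x_0)^j\chi_0\,d(m_n-m)=O(r_n).\tag{15}$$

If $\Gamma''(x_0)=0$, then $\Gamma(x)=o((x-x_0)^2)$. By (15) with $j=2$, the knots near $x_0$ contribute $o(r_n)$ to $\int\chi\Gamma\,dm_n$.

If $\Gamma''(x_0)>0$, then for large $n$ the non-negative function $\Gamma_n^*$ is strictly convex on a fixed neighbourhood of $x_0$. That neighbourhood therefore contains at most one knot. Since $\Gamma(x)=o(|x-x_0|)$, (15) with $j=1$ shows that this knot contributes $o(r_n)$. This proves (14).

*Step 3: removing the cutoff.* Let $\chi$ rise from zero to one on $[x_1+\eta,x_1+2\eta]$, with $|\chi^{(j)}|\leq C\eta^{-j}$. Since $x_1\in Z$, on this interval
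$$|\Gamma^{(k-j)}|\leq C\eta^{j-1}\int_{x_1}^{x_1+2\eta}|\Gamma^{(k)}|,\qquad1\leq j\leq k.$$
By (12) and the Cauchy–Schwarz inequality, the terms in (14) that involve derivatives of $\chi$ there are bounded by
$$\frac C\eta\int_{x_1+\eta}^{x_1+2\eta}|\omega y|\int_{x_1}^{x_1+2\eta}|\Gamma^{(k)}|\leq o(1)\,\frac{\sup_{[x_1+\eta,x_1+2\eta]}|\omega|}{\inf_{(x_1,x_1+2\eta]}|\omega|}\qquad(\eta\to0).$$
The ratio is bounded if $x_1>t_*$. If $x_1=t_*$ in (I), then $\Gamma>0$ on the component, so $\log f$ is linear there and the ratio is again bounded. If $x_1=t_*=0$ in (II), the ratio is $\{f(\eta)/f(2\eta)\}^{1/2}$. This is bounded along some sequence $\eta\to0$, because $f$ is integrable. The endpoint $x_2$ is treated like the case $x_1>t_*$. Thus (13) holds.

*Step 4: conclusion.* Taking $y=f^{1/2}$ in (13) gives $\Delta(t_1)=0$, so $B=-\bar GA/\bar F$ at $t_1$. Taking $y=\zeta$ and integrating $-\int B\,dA$ by parts gives
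$$0=\int_{t_*}^{t_1}\bar G\zeta^2\,dt+\int_0^{t_1}\frac{A^2}{\bar F}\,dG+\frac{\bar G(t_1)A(t_1)^2}{\bar F(t_1)}.$$
Hence $\zeta=0$ almost everywhere on $(t_*,t_1)$, and $A=B=0$. This contradicts the choice of the samples. □

## 5. Local convergence theorems

We prove a limit theorem for any estimator satisfying (8). As in Groeneboom *et al.* (2001b), the proof combines tightness with uniqueness of the limiting problem.

Both parts use Ehrling's inequality, a consequence of the compact embedding of the Sobolev space $H^k$ in $H^{k-1}$. Scaled to $[-2R,2R]$, it states that for every $\eta>0$,
$$\sum_{j=1}^kR^{-j}\|\gamma^{(k-j)}\|_2\leq\eta\|\gamma^{(k)}\|_2+C_\eta R^{-k-1/2}\|\gamma\|_1.\tag{16}$$
Let $\chi_R$ be a smooth function with values in $[0,1]$, equal to one on $[-R,R]$, supported in $[-2R,2R]$, and satisfying $|\chi_R^{(j)}|\leq CR^{-j}$.

**Lemma 5.1**

*For continuous $N$, the problem $P(1,1,N)$ has at most one solution on $\mathbb R$ with $\mathcal E(R)=O(R^{3/2})$. For such a solution, the support of $\mu$ is unbounded in both directions.*

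*Proof.* If $\mu$ vanished on a half-line, $u$ would be a polynomial of degree $k$ there, contrary to the energy bound.

For two solutions put $d=u_1-u_2$ and $\gamma=z_1-z_2$, so that $\gamma^{(k)}=(-1)^kd$. By (4),
$$(-1)^k\int d\,(\chi_R\gamma)^{(k)}=\int\chi_R\gamma\,d(\mu_1-\mu_2)=-\int\chi_Rz_1\,d\mu_2-\int\chi_Rz_2\,d\mu_1\leq0.$$
Expand the left side by Leibniz's rule, and apply (16) with $\eta$ small. Since $\|\gamma\|_1=O(R^{3/2})$, the quantity $Q(R)=\int_{-R}^Rd^2$ satisfies
$$Q(R)\leq\tfrac14Q(2R)+CR^{2-2k},\qquad R\geq1.$$
As $4^{-i}Q(2^iR)\to0$, iteration gives $Q(R)\leq2CR^{2-2k}$. Letting $R\to\infty$ shows that $d=0$.

Now $\gamma$ is a polynomial that vanishes on the unbounded support of $\mu_1=\mu_2$. Hence $\gamma=0$. □

**Theorem 5.1**

*Let $\theta$ and $G$ satisfy the conditions of theorem 2.2 near $t_0$, and let $I$ be a small open interval around $t_0$. Consider estimators $\theta_n$ such that, with probability tending to one, $\phi_n$ is continuous on $I$, $D^k\phi_n\geq0$ there, and* (8) *holds for a measure of the form* (7). *Assume that:*

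(a) $\sup_I|\theta_n-\theta|\xrightarrow{p}0$;

(b) $\sup_I|w_n-w|=o_p(r_n)$;

(c) *$\sup_I|a_n-a|\xrightarrow{p}0$ for a continuous non-random $a$ with $a/\psi'(\theta)>0$, and $\operatorname{TV}(a_n)$ is $O_p(1)$ on $I$ and $o_p(1)$ on intervals shrinking to $t_0$.*

*Then the conclusions of theorem 2.2 hold for any two such sequences of estimators.*

*Proof.* Put $\kappa=a(t_0)w(t_0)/\psi'(\theta(t_0))>0$. With $t=t_0+h_ns$, define
$$\beta_n(s)=\frac{\phi^{(k)}(t)}b,\qquad c_n(s)=\frac{a_n(t)w(t)}\kappa\cdot\frac{\theta_n(t)-\theta(t)}{\phi_n(t)-\phi(t)},$$
reading the last ratio as $1/\psi'(\theta(t))$ when it is $0/0$. Both functions tend to one uniformly on compact sets, in probability. Shrink $I$ to $(t_0-l,t_0+l)$ so that, with probability tending to one, both lie in $[1/2,2]$ for $|s|<R_n\equiv l/h_n$.

On no subinterval of $I$ is $\phi$ a polynomial of degree less than $k$. By (a), each fixed subinterval therefore contains a knot with probability tending to one. Lemma 3.2 supplies $\Gamma_n$. Put
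$$z_n(s)=\frac{\Gamma_n(t)}{\kappa bh_n^{2k}},\qquad N_n(s)=\frac1{\kappa bh_n^{k+1}}\int_{t_0}^ta_n\{d(\mathbb H_n^{uc}-H^{uc})-(w_n-w)\theta_n\,dx\}.$$
By (7), the pair $(u_n,z_n)$ solves $P(\beta_n,c_n,N_n)$ on $(-R_n,R_n)$.

*The noise.* Let
$$W_n(s)=\frac{\psi'(\theta(t_0))}{w(t_0)bh_n^{k+1}}\int_{t_0}^{t}d(\mathbb H_n^{uc}-H^{uc}).$$
This is a local empirical process. Since $nh_n\to\infty$ and $H^{uc}$ has the continuous density $\theta w$ on $I$, the choice of $h_n$ gives $W_n\Rightarrow\mathbf W$. By (6), (b) and (c), $N_n-W_n\to0$ uniformly on compact sets, in probability. Note that $W_n$ is the same for all the estimators.

The usual maximal inequality for empirical distribution functions gives $E(\operatorname{osc}_JW_n)^2\leq C$ for all intervals $J\subset(-R_n,R_n)$ of length two. By (6), $\operatorname{osc}_JN_n\leq O_p(1)(1+\operatorname{osc}_JW_n)$ uniformly in $J$. Put
$$\Xi_n(R)=R+\sum_{i\in\mathbb Z,\ |i|<R-1}\big(\operatorname{osc}_{[i-1,i+1]}N_n\big)^2.$$
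Summing the expectations for $W_n$ over dyadic values of $R$ shows that
$$K_n\equiv\sup_{1\leq R\leq R_n}R^{-3/2}\,\Xi_n(R)=O_p(1).\tag{17}$$

*Tightness.* By (a)–(c), (6) and (9), $\sup_I\Gamma_n\xrightarrow{p}0$. Hence the energy of $(u_n,z_n)$ satisfies
$$\frac{\mathcal E_n(R_n)}{R_n^{2k+1}}=l^{-2k-1}\int_I\Big\{\frac{(\phi_n-\phi)^2}{b^2}+\frac{\Gamma_n}{\kappa b}\Big\}dt\xrightarrow{p}0.$$
Lemma 6.1 below now applies. Outside an event of vanishing probability, $K_n\leq K$ implies
$$\mathcal E_n(R)\leq C(KR^{3/2}+R^{2k+2}/R_n),\qquad R_0(K)\leq R\leq R_n.\tag{18}$$

By (17), (18) and lemma 3.1, $u_n$ and its first $k-1$ derivatives are $O_p(1)$ on compact sets. Let $N_n^*$ be the $(k-1)$-fold integral of $N_n$ from zero. The function $z_n+(-1)^kN_n^*$ has $k$th derivative $(-1)^kc_nu_n$, so lemma 3.1 applies to it as well. Since $k\geq2$, it follows that $z_n$ and $z_n'$ are $O_p(1)$ on compact sets. Thus $(u_n,z_n)$ is tight for locally uniform convergence.

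*Identification.* Take a subsequence along which $(u_n,z_n,N_n,K_n)$ converges in law, jointly for the two estimators, and pass to an almost sure representation. Both noise processes have the same limit $\mathbf W$.

The differential relations in (4) pass to the limit in the sense of distributions. The non-negative measures $\mu_n=D^ku_n+\beta_n$ therefore converge vaguely, and $\int\chi_Rz\,d\mu=\lim\int\chi_Rz_n\,d\mu_n=0$. So both limits solve $P(1,1,\mathbf W)$, and by (18) both have energy $O(R^{3/2})$. They coincide by lemma 5.1.

The triples $(N,u,z)$ that solve $P(1,1,N)$ with this growth form a Borel set. By lemma 5.1 it is the graph of a function of $N$, and that function is consequently Borel. The limit law is thus the same along every subsequence, and we denote the limit by $(\mathbf U_k,\mathbf Z_k)$. Shifting a solution gives a solution for the shifted increments of $\mathbf W$, so the limit is stationary.

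Derivatives up to order $k-2$ converge locally uniformly, by the bounds above. Since $u_n^{(k-1)}+\int_0^\cdot\beta_n$ is monotone, $u_n^{(k-1)}$ converges wherever $\mathbf U_k^{(k-1)}$ is continuous. There are only countably many discontinuities, so by stationarity zero is almost surely not one of them. The delta method gives (5). □

*Proof of theorems 2.1 and 2.2.* We check the conditions of theorem 5.1. Inequality (8) was proved in section 3, and (a) follows from lemma 4.1. Condition (b) is theorem 4.1 for $\hat f_n$. For the other three estimators, $w_n-w=O_p(n^{-1/2})$ uniformly on $I$.

By lemmas 3.1 and 4.1, the $\theta_n$ are eventually uniformly Lipschitz and bounded away from zero near $t_0$. The weights $\bar{\mathbb G}_n$ and $\bar{\mathbb H}_n$ are monotone and converge uniformly there to continuous positive limits. This gives (c), and hence theorem 2.2.

The hypotheses can be met for every $k$, for instance by uncensored exponential data in (II). The proof of theorem 5.1 then gives the existence and stationarity asserted in theorem 2.1, and lemma 5.1 gives uniqueness. □

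*Proof of corollary 2.1.* We have $\mu_n(J)=m_n(t_0+h_nJ)/(bh_n)$, and $\mu_n\Rightarrow\boldsymbol\mu$ vaguely, jointly with $u_n$. The support of $\boldsymbol\mu$ is unbounded in both directions, which gives (a).

The function $x\mapsto x^{k-1/2}\boldsymbol\mu[-x,x]$ rises from zero to infinity and is strictly increasing where positive. Its first passage above a positive level is therefore continuous in the level and under vague convergence. Since $bh_n^{k+1/2}=\sigma n^{-1/2}$, we obtain $(\ell_n/h_n,u_n(0))\xrightarrow{d}(L,\mathbf U_k(0))$. The statistic in (b) equals $(\ell_n/h_n)^{1/2}u_n(0)\sigma/\sigma_n$. □

## 6. Boundedness of the local processes

It remains to prove the deterministic estimate used in (18). It says that an energy which is small at the largest scale is controlled by the noise at all much smaller scales.

**Lemma 6.1**

*There are constants $e_0,C>0$ and a function $R_0(K)$, depending only on $k\geq2$, with the following property. Let $(u,z)$ solve $P(\beta,c,N)$ on $(-R^*,R^*)$, where $1/2\leq\beta,c\leq2$, and $N$ has bounded variation with $N(0)=0$. Put*
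$$\xi_i=\operatorname{osc}_{[i-1,i+1]}N,\qquad\Xi(R)=R+\sum_{|i|<R-1}\xi_i^2.$$
*Suppose that $\Xi(R)\leq KR^{3/2}$ for $1\leq R\leq R^*$, and that $\mathcal E(R^*)\leq e_0(R^*)^{2k+1}$. Then*
$$\mathcal E(R)\leq C(KR^{3/2}+R^{2k+2}/R^*),\qquad R_0(K)\leq R\leq R^*.$$

*Proof.* Let $2\leq R\leq R^*/4$. Write $\chi=\chi_R$, $\mathcal E=\mathcal E(4R)$ and $\Xi=\Xi(4R)$, and take norms over $[-2R,2R]$. By (4),
$$0=\int\chi z\,d\mu=\int\chi\beta z+(-1)^k\int u\,D^k(\chi z).$$
Leibniz's rule turns this into
$$\int\chi(cu^2+\beta z)=\int\chi u\,dN-(-1)^k\sum_{j=1}^k\binom kj\int u\,\chi^{(j)}z^{(k-j)}.\tag{19}$$
The left side is at least $\mathcal E(R)/2$. This is where strictness of the constraint enters: the term $\beta z$ controls the multiplier itself.

For the first term on the right, insert the partition of unity $\pi_i(s)=(1-|s-i|)_+$. Integration by parts and lemma 3.1 give
$$\Big|\int\chi\pi_iu\,dN\Big|\leq\xi_i\operatorname{TV}(\chi\pi_iu)\leq C\xi_i\Big(1+\int_{i-2}^{i+2}u^2\Big)^{1/2}.$$
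Summing over $|i|<2R+1$,
$$\Big|\int\chi u\,dN\Big|\leq C\,\Xi^{1/2}(R+\mathcal E)^{1/2}.\tag{20}$$

For the remaining terms, let $N^*$ be the $(k-1)$-fold integral of $N$ from zero. On $[-2R,2R]$ we have $|N|\leq\sum_{|i|<2R+1}\xi_i\leq C(R\,\Xi)^{1/2}$. Consequently
$$\sum_{j=1}^kR^{-j}\|(N^*)^{(k-j)}\|_2+R^{-k-1/2}\|N^*\|_1\leq C\,\Xi^{1/2}.$$
The function $\gamma=z+(-1)^kN^*$ has $\gamma^{(k)}=(-1)^kcu$. Also $\|z\|_1\leq\mathcal E$, because $z\geq0$. Applying (16) to $\gamma$ gives
$$\sum_{j=1}^kR^{-j}\|z^{(k-j)}\|_2\leq2\eta\,\mathcal E^{1/2}+C_\eta(R^{-k-1/2}\mathcal E+\Xi^{1/2}).\tag{21}$$
The sum in (19) is at most $C\mathcal E^{1/2}$ times the left side of (21).

Put $e(R)=\mathcal E(R)/R^{2k+1}$. Combining (19)–(21) with Young's inequality, and renaming $\eta$, we obtain for every $\eta>0$
$$\mathcal E(R)\leq\{\eta+C_\eta e(4R)^{1/2}\}\,\mathcal E(4R)+C_\eta\,\Xi(4R).$$
Choose $\eta=\tfrac12\,4^{-2k-2}$, and then $e_0$ with $C_\eta e_0^{1/2}\leq\eta$. Whenever $e(4R)\leq e_0$,
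$$\mathcal E(R)\leq4^{-2k-2}\mathcal E(4R)+C_1KR^{3/2}.\tag{22}$$
In that case $e(R)\leq e_0/4+C_1KR^{1/2-2k}$. This is at most $e_0$ for $R\geq R_0(K)$, with a suitable $R_0(K)\geq2$.

By induction from $R^*$ downwards, (22) therefore holds at every $R=4^{-i}R^*\geq R_0(K)$ with $i\geq1$. Iterating it gives, at these points,
$$\mathcal E(R)\leq(R/R^*)^{2k+2}\mathcal E(R^*)+2C_1KR^{3/2}\leq e_0R^{2k+2}/R^*+2C_1KR^{3/2}.$$
Since $\mathcal E$ is non-decreasing, the bound extends to all $R\in[R_0(K),R^*]$ with a larger constant. □

## 7. Examples

We evaluate (5) for the two designs simulated by Huang & Wellner (1995). Each limit below holds for both estimators.

### 7.1. A $k$-monotone density

Let $f(t)=e^{-t}$ and $\bar G(t)=e^{-t/2}$. Model (II) holds for every $k$, and the moment condition holds with $\alpha=1/2$. For $0<t_0<\tau$,
$$n^{k/(2k+1)}\{\theta_n(t_0)-e^{-t_0}\}\xrightarrow{d}(-1)^k\exp\Big\{-\frac{(k+2)t_0}{4k+2}\Big\}\,\mathbf U_k(0).$$

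### 7.2. A concave hazard and a log-concave density

Let $\bar F(t)=\exp(-t^{3/2})$, with censoring uniform on $(0,1)$. The hazard is concave, so (III) holds with $k=2$ and $\psi(x)=-x$. For $0<t_0<\tau<1$,
$$n^{2/5}\{\theta_n(t_0)-\lambda(t_0)\}\xrightarrow{d}-\Big\{\frac{27}{32\,t_0^{1/2}\,\bar H(t_0)^2}\Big\}^{1/5}\mathbf U_2(0).$$
The density is also log-concave, so (I) applies with $b=\tfrac12t_0^{-2}+\tfrac34t_0^{-1/2}$. The limit law for the log-concave NPMLE thus holds at every $t_0\in(0,1)$, although no failure beyond time one is ever observed.

## References

Balabdaoui, F., Foucart, S. & Wellner, J. A. (2013). On the Hermite spline conjecture and its connection to $k$-monotone densities. Preprint.

Balabdaoui, F., Rufibach, K. & Wellner, J. A. (2009). Limit distribution theory for maximum likelihood estimation of a log-concave density. *Ann. Statist.* **37**, 1299–1331.

Balabdaoui, F. & Wellner, J. A. (2007). Estimation of a $k$-monotone density: limit distribution theory and the spline connection. *Ann. Statist.* **35**, 2536–2564.

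Bernis, F. (1984). Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$. *Comm. Partial Differential Equations* **9**, 271–312.

Deng, H., Han, Q. & Sen, B. (2023). Inference for local parameters in convexity constrained models. *J. Amer. Statist. Assoc.* **118**, 2721–2735.

Doss, C. R. & Wellner, J. A. (2016). Global rates of convergence of the MLEs of log-concave and $s$-concave densities. *Ann. Statist.* **44**, 954–981.

Dümbgen, L., Rufibach, K. & Schuhmacher, D. (2014). Maximum-likelihood estimation of a log-concave density based on censored data. *Electron. J. Statist.* **8**, 1405–1437.

Dümbgen, L., Samworth, R. & Schuhmacher, D. (2011). Approximation by log-concave distributions, with applications to regression. *Ann. Statist.* **39**, 702–730.

Gao, F. & Wellner, J. A. (2009). On the rate of convergence of the maximum likelihood estimator of a $k$-monotone density. *Sci. China Ser. A* **52**, 1525–1538.

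Giaquinta, M. (1983). *Multiple integrals in the calculus of variations and nonlinear elliptic systems*. Princeton University Press, Princeton.

Groeneboom, P., Jongbloed, G. & Wellner, J. A. (2001a). A canonical process for estimation of convex functions: the "invelope" of integrated Brownian motion $+t^4$. *Ann. Statist.* **29**, 1620–1652.

Groeneboom, P., Jongbloed, G. & Wellner, J. A. (2001b). Estimation of a convex function: characterizations and asymptotic theory. *Ann. Statist.* **29**, 1653–1698.

Huang, J. & Wellner, J. A. (1995). Estimation of a monotone density or monotone hazard under random censoring. *Scand. J. Statist.* **22**, 3–33.

Huang, Y. & Zhang, C.-H. (1994). Estimating a monotone density from censored observations. *Ann. Statist.* **22**, 1256–1274.

Jankowski, H. K. & Wellner, J. A. (2007). Nonparametric estimation of a convex bathtub-shaped hazard function. Technical report, Department of Statistics, University of Washington.

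Jankowski, H. K. & Wellner, J. A. (2009). Nonparametric estimation of a convex bathtub-shaped hazard function. *Bernoulli* **15**, 1010–1035.

Lopuhaä, H. P. & Nane, G. F. (2013). Shape constrained non-parametric estimators of the baseline distribution in Cox proportional hazards model. *Scand. J. Statist.* **40**, 619–646.

Shorack, G. R. & Wellner, J. A. (1986). *Empirical processes with applications to statistics*. Wiley, New York.

Silverman, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. *Ann. Statist.* **10**, 795–810.

van de Geer, S. (2000). *Empirical processes in M-estimation*. Cambridge University Press, Cambridge.

Westling, T. & Carone, M. (2020). A unified study of nonparametric inference for monotone functions. *Ann. Statist.* **48**, 1001–1024.
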